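\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\paradot}[1]{\par\medskip\noindent{\bfseries\boldmath #1.}}
\newcommand{\pt}[1]{\par\smallskip\noindent{\bfseries #1}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\sc Short Proofs on Universal Priors and their Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A Bayes mixture $\xi$ over a countable class learns to predict
every measure $\mu$ in the class with probability one. Hutter asked whether
it does so on every individual sequence on which $\xi/\mu$ stays bounded.
His answer for Bernoulli classes is yes if the class is dense, and no if it
has a gap. We derive both halves of this theorem from Bernoulli's inequality
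$1+k(u-1)<u^k$, without relative frequencies, relative entropy, or an
exchange of limit and sum. We also reprove his classification of computable
universal (semi)measures. Here one oracle-free construction gives all the
negative results, discrete and continuous. Finally we show that an
intermediate claim in the original convergence proof is false, and determine
exactly at which parameters in $(0,1)$ a Bernoulli mixture converges.
\end{abstract}

\section{Introduction}\label{secIntro}

A forecaster who does not know the distribution $\mu$ of the data can
predict with a weighted average $\xi$ of countably many candidates. If $\mu$
is one of them, then $\xi$ is at least a constant multiple of $\mu$. This
property, called {\em dominance}, makes the predictions of $\xi$ approach
those of $\mu$ with probability one \cite{Sol78}. Two questions remain. How
computable can a prior be that dominates a large class? And on which
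individual sequences do its predictions converge? Hutter \cite{Hut05} gave
one theorem for each question. We prove both in full and from the
definitions.

Our main contribution is a short proof of the convergence theorem for dense
and gappy Bernoulli classes \cite[Thm.12]{Hut05}, announced in \cite{Hut03}.
The only earlier proof known to us is the original one. It writes likelihood
ratios in terms of the relative entropy to the observed frequency of ones.
For dense classes it locates the cluster points of this frequency and then
sums the limits of the posterior weights. For gaps it steers the frequency
to the entropic midpoint of the gap at rate $1/n$, proves a Lipschitz
estimate, and treats two-element classes before general ones. We replace all
of this by one inequality between three coins, which is checked on a single
toss. Each half of the theorem then takes a paragraph, and the parameters
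$0$ and $1$, left to the reader in \cite{Hut05}, need no separate treatment.

Our second contribution concerns the classification theorem
\cite[Thm.4]{Hut05}. The original proof of its negative parts consists of
two diagonalizations, a reduction from estimable to recursive semimeasures,
and a lemma on the halting oracle. We use a single construction.

\paradot{Contents}
Section~\ref{secDef} fixes the definitions. Section~\ref{secUSM} states and
proves the classification. Section~\ref{secConv} states the convergence
theorem and Section~\ref{secProof} proves it; neither depends on
Section~\ref{secUSM}. Section~\ref{secExact} is a supplement on posterior
weights and the exact condition for convergence. Section~\ref{secConc}
concludes.

\paradot{Notation}
$\X$ is a finite alphabet containing $0$ and $1$, and $\X^*$ is the set of
strings over it. The empty string is $\epsilon$ and the length of $x$ is
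$\ell(x)$. A sequence $x_{1:\infty}$ has prefixes $x_{1:n}=x_1...x_n$ and
$x_{<n}=x_{1:n-1}$. For a symbol $s$ we put $\rho(s|x):=\rho(xs)/\rho(x)$.
Theorem and equation numbers of \cite{Hut05} refer to the arXiv version.

\section{Computability and Dominance}\label{secDef}

\begin{definition}[Computability]
A real function $f$ is {\em recursive} if its values are rational and an
algorithm outputs them exactly. It is {\em approximable} if
$f(x)=\lim_t\phi(x,t)$ for a recursive $\phi$. It is {\em enumerable}
({\em co-enumerable}) if $\phi$ can be taken nondecreasing (nonincreasing)
in $t$, and {\em estimable} if it is both enumerable and co-enumerable.
\end{definition}

\begin{definition}[(Semi)measures]
A function $\rho:\X^*\to[0,1]$ is a {\em discrete semimeasure} if
$\sum_x\rho(x)\leq1$. It is a {\em continuous semimeasure} if
$\rho(\epsilon)\leq1$ and $\sum_{s\in\X}\rho(xs)\leq\rho(x)$ for all $x$.
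In either setting it is a {\em measure} if these are equalities. We say that
$\rho$ {\em dominates} $\nu$ if $\rho\geq w\nu$ for some constant $w>0$.
\end{definition}

\noindent Discrete semimeasures on $\mathbb N$ are covered by a computable
bijection with $\X^*$. A {\em mixture} over a countable class $\M$ is a sum
\begin{equation}\label{eqMix}
  \xi=\sum_{\nu\in\M}w_\nu\nu,\qquad w_\nu>0,\qquad\sum_{\nu\in\M}w_\nu\leq1 .
\end{equation}

\section{Existence of Universal (Semi)Measures}\label{secUSM}

\begin{theorem}[Classification {\cite[Thm.4]{Hut05}}]\label{thUni}
In the discrete and in the continuous setting:
\begin{itemize}\itemsep0pt
\item[$o)$] Every countable class of (semi)measures is dominated by a single
(semi)measure.
\item[$i)$] Some enumerable semimeasure dominates all enumerable semimeasures.
\item[$ii)$] Some approximable measure dominates all enumerable semimeasures.
\item[$iii)$] Every estimable semimeasure fails to dominate some recursive
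measure.
\item[$iv)$] Every approximable semimeasure fails to dominate some
approximable measure.
\end{itemize}
\end{theorem}

\noindent Part $(i)$ is due to Levin \cite{ZL70} and $(ii)$ to Solomonoff
\cite{Sol78}. Our arguments for $(o)$--$(ii)$ are standard (see e.g.\
\cite{Gac21} for $(i)$) and are included for completeness. The continuous
case of $(iii)$ alone already has a very short proof by Putnam's diagonal
sequence. The usual passage to approximable objects is by relativization to
the halting problem \cite{Hut05,Ste26}; \cite{Hut05} also refers to a direct
proof of $(iv)$ in \cite{Hut04}.

We take from Hutter's discrete proof the idea of choosing an improbable
point in each of a series of growing blocks. We place the blocks on separate
branches of the tree, so that they serve the continuous setting too. The
oracle is replaced by a guess that is revised finitely often, the usual
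device of limiting recursion \cite{Gol65}.

\paradot{Proof}
\pt{(o)} Take (\ref{eqMix}) with weights summing to one.

\pt{(i)} Call a rational semimeasure of finite support, given as a finite
list, a {\em table}. Let $\phi$ enumerate a semimeasure $\nu$. Put
$g_t(x):=0$ for $\ell(x)>t$. For $\ell(x)\leq t$ put
$g_t(x):=\max\{\phi(x,t),0\}$ in the discrete and
$g_t(x):=\max\{\phi(x,t),\sum_sg_t(xs)\}$ in the continuous setting.
Downward induction on $\ell(x)$ gives $g_t\leq g_{t+1}\leq\nu$. So the $g_t$
form a computable sequence of tables increasing to $\nu$.

Now read the output of the $i$-th program as a sequence of lists. Accept a
list if it is a table and is pointwise at least the last accepted one
(initially $0$). This test is decidable. Let $\nu_i^t$ be the last table
accepted within $t$ steps. Each $\nu_i:=\lim_t\nu_i^t$ is a semimeasure, and
every enumerable semimeasure is among them. Their mixture
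$\xi:=\sum_{i\geq1}2^{-i}\nu_i$ is enumerated by $\sum_{i\leq t}2^{-i}\nu_i^t$.

\pt{(ii)} We add the missing mass to this $\xi$. In the discrete setting,
raise the value at $\epsilon$ to $1-\sum_{x\neq\epsilon}\xi(x)$, which is
approximable because the sum is enumerable. In the continuous setting put
$\rho(\epsilon):=1$, $\rho(xs):=\xi(xs)$ for $s\neq0$, and
$\rho(x0):=\rho(x)-\sum_{s\neq0}\xi(xs)$. By induction $\rho\geq\xi$, and
$\rho$ is a measure. Each value arises from $1$ and values of $\xi$ by
finitely many subtractions, so $\rho$ is approximable.

\pt{(iii) and (iv)} Let $\rho=\lim_t\phi(\cdot,t)$ be a semimeasure of either
kind, with $\phi$ recursive. For $k\geq1$ the block
\[
  I_k:=\{0^k1z:z\in\{0,1\}^{2k+1}\}
\]
consists of $2\cdot4^k$ strings of equal length. Their $\rho$-values sum to
at most one, so some $y\in I_k$ has $\rho(y)<4^{-k}$. We select a string
$y_k\in I_k$ with $\rho(y_k)\leq4^{-k}$ as follows.

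For $(iii)$, take $\phi$ nonincreasing in $t$ and search for $y\in I_k$ and
$t$ with $\phi(y,t)<4^{-k}$. This computes $y_k$.

For $(iv)$, arrange $I_k$ in a circle and put a pointer on it. At time $t$,
advance the pointer by one place if its position $y$ has
$\phi(y,t)\geq4^{-k}$. From some time on, the pointer cannot pass a string
with $\rho(y)<4^{-k}$. Hence it comes to rest, and its final position $y_k$
has $\rho(y_k)\leq4^{-k}$.

Let the measure $\nu$ give mass $2^{-k}$ to the string $y_k$ (discrete) or to
the sequence $y_k0^\infty$ (continuous). Then
$\nu(y_k)=2^{-k}\geq2^k\rho(y_k)$, so $\rho$ does not dominate $\nu$. If $x$
begins with $0^k1$, $k\geq1$, then $\nu(x)$ is $2^{-k}$ or $0$, and comparing
$x$ with $y_k$ tells which. All other values are $0$, except for
$\nu(0^m)=\min\{1,2^{1-m}\}$, $m\geq0$, in the continuous setting. So in
$(iii)$ the measure $\nu$ is recursive. In $(iv)$ it is approximated by using
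the position of the pointer at time $t$ in place of $y_k$. \qed

\section{Convergence on Individual Sequences}\label{secConv}

Convergence with probability one does not tell us on which sequences
prediction succeeds. The following notion from \cite{Hut03,Hut05} proposes a
set of such sequences.

\begin{definition}[$\mu/\xi$-randomness]
We call $x_{1:\infty}$ {\em $\mu/\xi$-random} if, for some $c<\infty$, all
its prefixes satisfy $\xi(x_{1:n})\leq c\,\mu(x_{1:n})$.
\end{definition}

\noindent For estimable $\mu$ and the $\xi$ of Theorem~\ref{thUni}$(i)$ this
is Martin-L\"of randomness \cite{Lev73}. In that case convergence can fail on
random sequences \cite{HM07,LH15}.

From now on $\X=\{0,1\}$. For every $\theta\in[0,1]$, let $\mu_\theta$ be the
law of independent tosses with $\mu_\theta(1)=\theta$. We consider mixtures
$\xi=\sum_{\theta\in\Theta}w_\theta\mu_\theta$ over countable sets
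$\Theta\subset[0,1]$, with arbitrary weights as in (\ref{eqMix}).

\begin{theorem}[Dense and gappy classes {\cite[Thm.12]{Hut05}}]\label{thMain}
\hfill
\begin{itemize}\itemsep0pt
\item[$i)$] If $\Theta$ is dense in $[0,1]$ and $p\in\Theta$, then
$\xi(x_t|x_{<t})-\mu_p(x_t|x_{<t})\to0$ on every $\mu_p/\xi$-random sequence.
\item[$ii)$] If $\Theta\cap[\theta_0,\theta_1]=\{\theta_0,\theta_1\}$ for
some $0<\theta_0<\theta_1<1$, then this convergence fails for some
$p\in\Theta$ on some $\mu_p/\xi$-random sequence.
\end{itemize}
\end{theorem}

\noindent The idea is that randomness bounds the advantage of each coin in
$\Theta$ over the true coin. If one coin has bounded advantage, every coin
farther out on the same side loses exponentially. In a dense class, every
wrong coin lies farther out than some member of the class. In a class with a
gap, the two ends of the gap control all other members.

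The inequality behind this is a form of the log-concavity of the likelihood.
Controlling distant parameters by concavity along a ray is a familiar method
in statistics; see Hjort and Pollard \cite[Lem.2]{HP93}. Diaconis and
Freedman \cite{DF90} prove, by entropy bounds, that posteriors concentrate
near the observed frequency on every sequence. We use neither result. The
plan of proving $(ii)$ by a sequence that is random for both ends of the gap
is Hutter's. We obtain it by a greedy rule, a common way of keeping a
likelihood ratio bounded (cf.\ \cite[Sec.4]{HM07}).

\section{Proof of Theorem~\ref{thMain}}\label{secProof}

\begin{lemma}[Three coins]\label{lemCoins}
Let $a$ lie strictly between $p,\theta\in[0,1]$, and let
$k:=\frac{\theta-p}{a-p}>1$. There is a $q\in(0,1)$ such that for all strings
$x$ with $\mu_p(x)>0$,
\[
  \frac{\mu_\theta(x)}{\mu_p(x)}\;\leq\;
  q^{\ell(x)}\left(\frac{\mu_a(x)}{\mu_p(x)}\right)^{k}.
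\]
\end{lemma}

\paradot{Proof}
For a symbol $s$ with $\mu_p(s)>0$, the number $u:=\mu_a(s)/\mu_p(s)$ is
positive and differs from $1$. Since $\mu_\theta(s)$ is affine in $\theta$,
Bernoulli's inequality gives
\[
  \mu_\theta(s)/\mu_p(s)\;=\;1+k(u-1)\;<\;u^k .
\]
Choose $q\in(0,1)$ so that the left side is at most $qu^k$ for each of the at
most two such symbols, and multiply over the symbols of $x$. \qed

\paradot{Proof of the theorem}
As $\xi(0|x)+\xi(1|x)=1$, the convergence in question is equivalent to
$\xi(1|x_{1:n})\to p$.

\pt{(i)} Suppose $\xi(x_{1:n})\leq c\mu_p(x_{1:n})$ for all $n$. Since
$\Theta$ meets $(0,1)$, we have $\xi>0$. So
$L_n(\theta):=\mu_\theta(x_{1:n})/\mu_p(x_{1:n})$ is defined, and
$L_n(a)\leq c/w_a$ for $a\in\Theta$. Given any $b\in[0,1]\setminus\{p\}$,
choose $a\in\Theta$ strictly between $p$ and $b$. By Lemma~\ref{lemCoins},
\[
  L_n(b)\;\leq\;q^n(c/w_a)^k\;\longrightarrow\;0 .
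\]
Fix $\eps\in(0,1)$, and let $n$ be so large that $L_n(b)\leq\eps$ for those
of the two points $b=p\pm\eps$ that lie in $[0,1]$. If $|\theta-p|>\eps$, one
such $b$ is strictly between $p$ and $\theta$. The lemma bounds $L_n(\theta)$
by a power of $L_n(b)$ with exponent above one, so $L_n(\theta)\leq\eps$.
With $\xi\geq w_p\mu_p$ we get
\begin{align}
  |\xi(1|x_{1:n})-p|
  &\;\leq\;\sum_{\theta\in\Theta}
     \frac{w_\theta\mu_\theta(x_{1:n})}{\xi(x_{1:n})}\,|\theta-p|\notag\\
  &\;\leq\;\eps+\sum_{|\theta-p|>\eps}\frac{w_\theta}{w_p}L_n(\theta)
   \;\leq\;\eps+\frac{\eps}{w_p}.\label{eqTail}
\end{align}
Since $\eps$ was arbitrary, $(i)$ follows.

\pt{(ii)} Let $r_n:=\mu_{\theta_1}(x_{1:n})/\mu_{\theta_0}(x_{1:n})$, so
$r_0=1$. Choose $x_{n+1}:=1$ if $r_n\leq1$, and $x_{n+1}:=0$ otherwise. A one
multiplies $r_n$ by $\frac{\theta_1}{\theta_0}>1$ and a zero divides it by
$\frac{1-\theta_0}{1-\theta_1}>1$. Hence $1/C\leq r_n\leq C$ for all $n$,
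where $C$ is the larger of these two numbers. Apply Lemma~\ref{lemCoins} with
$(p,a)=(\theta_0,\theta_1)$ to every $\theta>\theta_1$, and with
$(p,a)=(\theta_1,\theta_0)$ to every $\theta<\theta_0$. In both cases
$k\leq m:=1/(\theta_1-\theta_0)$. So on all prefixes of $x_{1:\infty}$, every
$\theta\in\Theta$ satisfies
\[
  \mu_\theta\;\leq\;C^m\max\{\mu_{\theta_0},\mu_{\theta_1}\}
  \;\leq\;C^{m+1}\min\{\mu_{\theta_0},\mu_{\theta_1}\},
\]
and the same bound holds for $\xi$. The sequence is therefore both
$\mu_{\theta_0}/\xi$-random and $\mu_{\theta_1}/\xi$-random, while
$\xi(1|x_{1:n})$ has at most one limit. \qed

\section{Posterior Weights and the Exact Condition}\label{secExact}

The proofs above are complete, and this section is not needed for them. We
keep the notation $L_n$.

The bound (\ref{eqTail}) makes no attempt to show that the parameters near
$p$ lose their total posterior weight. The proof in \cite{Hut05} does claim
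this: it concludes that the posterior weight
$w_p\mu_p(x_{1:n})/\xi(x_{1:n})$ of the true parameter tends to one. It
exchanges a limit and a sum by its implication (13), without verifying the
uniform bound required there. The next lemma shows that the claim is false
for every dense class and every true parameter in $(0,1)$.

\begin{lemma}[Persistent rivals]\label{lemRivals}
Let $p\in\Theta\cap(0,1)$ and $\Theta\cap(p,1)\neq\emptyset$. There is a
$\mu_p/\xi$-random sequence on which
$R_n:=\sum_{\theta>p}w_\theta L_n(\theta)>1$ for infinitely many $n$. At
these times the posterior weight of $p$ is below $\frac12$.
\end{lemma}

\paradot{Proof}
Choose $x_{n+1}:=1$ if $R_n\leq1$, and $x_{n+1}:=0$ otherwise. We have
$R_0\leq1$, a one multiplies $R_n$ by at most $1/p$, and a zero does not
increase it. So $R_n\leq1/p$ throughout. If $R_n\leq1$ held for all large
$n$, the sequence would end in ones and $L_n(\theta)\to\infty$ for
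$\theta\in\Theta\cap(p,1)$, a contradiction.

Let $\theta<p<b\leq1$. Lemma~\ref{lemCoins}, with $(b,p)$ in place of
$(p,a)$, gives a $q=q(b,p,\theta)<1$ such that
\begin{equation}\label{eqLeft}
  L_n(b)>1\quad\Longrightarrow\quad
  L_n(\theta)\leq q^nL_n(b)^{1-k}\leq q^n .
\end{equation}
A zero is appended only when $R_n>1$. Then some $b>p$ has $L_n(b)>1$, hence
$L_n(\theta)\leq1$ and $L_{n+1}(\theta)\leq1/(1-p)$. Ones do not increase
$L_n(\theta)$. Thus $\xi/\mu_p\leq\frac1p+\frac1{1-p}$ on all prefixes.
Finally, the posterior weight of $p$ is at most $w_p/(w_p+R_n)$. \qed

\medskip
The same sequence shows which feature of $\Theta$ decides convergence.

\begin{theorem}[Exact condition for convergence]\label{thExact}
Let $p\in\Theta\cap(0,1)$. Then $\xi(1|x_{1:n})\to p$ on all
$\mu_p/\xi$-random sequences if and only if each of the sets
$\Theta\cap(0,p)$ and $\Theta\cap(p,1)$ is empty or accumulates at $p$.
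\end{theorem}

\noindent For example, convergence holds for every member of
$\mathbb Q\cap((0,\frac14)\cup(\frac12,1))$, although this class is not
dense.

\paradot{Proof}
$(\Leftarrow)$ For (\ref{eqTail}) we need that, for large $n$,
$L_n(\theta)\leq\eps$ for all $\theta\in\Theta$ with $|\theta-p|>\eps$. On a
side from which $\Theta$ accumulates at $p$, the proof of
Theorem~\ref{thMain}$(i)$ gives this. On an empty side only an endpoint can
belong to $\Theta$, say $\theta=1$. Now $L_n(1)$ equals $p^{-n}$ until the
first zero appears and $0$ afterwards. Being bounded by $c/w_1$, it is
eventually $0$.

$(\Rightarrow)$ If the condition fails, we may assume by symmetry that
$\Theta\cap(p,1)$ is nonempty with infimum $b>p$. Take the sequence of
Lemma~\ref{lemRivals} and an $n$ with $R_n>1$. Some $\theta'\geq b$ has
$L_n(\theta')>1$, so $L_n(b)>1$ by Lemma~\ref{lemCoins}. By (\ref{eqLeft}),
\[
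  \frac{\xi(x_{1:n})}{\mu_p(x_{1:n})}\big(\xi(1|x_{1:n})-p\big)
  =\sum_{\theta\in\Theta}w_\theta L_n(\theta)(\theta-p)
  \geq(b-p)-\sum_{\theta<p}w_\theta\,q(b,p,\theta)^n .
\]
The last sum tends to zero by dominated convergence, and $\xi/\mu_p$ is
bounded on the sequence. Hence $\limsup_n\xi(1|x_{1:n})>p$. \qed

\section{Conclusions}\label{secConc}

Convergence in dense Bernoulli classes and its failure at gaps have the same
cause: the likelihood ratio at one parameter bounds the ratios at all
parameters beyond it. This also shows that convergence at $p$ depends on how
the class accumulates at $p$ and not on the weights, and that predictions
can converge although the posterior weight of $p$ does not tend to one. The
negative results on computable universal priors all follow from choosing one
improbable string on each branch $0^k1$.

\begin{small}
\begin{thebibliography}{Hut05}

\bibitem[DF90]{DF90}
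P.~Diaconis and D.~Freedman.
On the uniform consistency of Bayes estimates for multinomial probabilities.
{\em Annals of Statistics}, 18(3):1317--1327, 1990.

\bibitem[G\'ac21]{Gac21}
P.~G\'acs.
Lecture notes on descriptional complexity and randomness.
arXiv:2105.04704, 2021.

\bibitem[Gol65]{Gol65}
E.~M. Gold.
Limiting recursion.
{\em Journal of Symbolic Logic}, 30(1):28--48, 1965.

\bibitem[HM07]{HM07}
M.~Hutter and An.~A. Muchnik.
On semimeasures predicting Martin-L\"of random sequences.
{\em Theoretical Computer Science}, 382(3):247--261, 2007. arXiv:0708.2319.

\bibitem[HP93]{HP93}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Preprint, 1993. arXiv:1107.3806.

\bibitem[Hut03]{Hut03}
M.~Hutter.
On the existence and convergence of computable universal priors.
In {\em Proc.\ ALT 2003}, LNAI 2842, pages 298--312. Springer, 2003.
arXiv:cs/0305052.

\bibitem[Hut04]{Hut04}
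M.~Hutter.
{\em Universal Artificial Intelligence}. Springer, Berlin, 2004.

\bibitem[Hut05]{Hut05}
M.~Hutter.
On generalized computable universal priors and their convergence.
Technical Report IDSIA-05-05, 2005. arXiv:cs/0503026.

\bibitem[Lev73]{Lev73}
L.~A. Levin.
On the notion of a random sequence.
{\em Soviet Mathematics Doklady}, 14(5):1413--1416, 1973.

\bibitem[LH15]{LH15}
T.~Lattimore and M.~Hutter.
On Martin-L\"of (non-)convergence of Solomonoff's universal mixture.
{\em Theoretical Computer Science}, 588:2--15, 2015.

\bibitem[Sol78]{Sol78}
R.~J. Solomonoff.
Complexity-based induction systems: Comparisons and convergence theorems.
{\em IEEE Transactions on Information Theory}, IT-24:422--432, 1978.

\bibitem[Ste26]{Ste26}
T.~F. Sterkenburg.
Solomonoff induction.
arXiv:2603.20274, 2026.

\bibitem[ZL70]{ZL70}
A.~K. Zvonkin and L.~A. Levin.
The complexity of finite objects and the development of the concepts of
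information and randomness by means of the theory of algorithms.
{\em Russian Mathematical Surveys}, 25(6):83--124, 1970.

\end{thebibliography}
\end{small}
\end{document}
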